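\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CV}{\mathtt{CV}}
\newcommand{\RV}{\mathtt{RV}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\lo}{\overline{\bm{\lambda}}}
\newcommand{\mo}{\overline{\bm{\mu}\vphantom{\bm{\lambda}}}}
\newcommand{\lc}[1]{\overline{\bm{\lambda}_c^{#1}}}
\newcommand{\mc}[1]{\overline{\bm{\mu}_c^{#1}}}

\title{The first four moments of the RV coefficient\\ from two matrix entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RV coefficient compares two Euclidean configurations of the same weighted objects. Bavaud determined its first four moments under a Haar-distributed rotation of one configuration, obtaining the fourth by Weingarten calculus and a computer enumeration of $11\,025$ pairs of pairings. We give a short elementary proof of the whole theorem.

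Once the spectra are centered, symmetry leaves one unknown coefficient in the second moment, one in the third and two in the fourth. They are read off from one diagonal and one off-diagonal entry of the rotated matrix. The computation needs only chi-square moments and a $2\times2$ linear system, and is carried out in full by hand.
\end{abstract}

\section{Introduction}
The RV coefficient \citep{escoufier1973,robert1976} quantifies the agreement between two multivariate descriptions of $n$ objects. Testing it calls for its null moments, classically taken over the permutations of the objects \citep{kazi1995}. \citet{bavaud2022} averages instead over the relative orientations of the two configurations, a procedure he calls {\em invariant orthogonal integration}, and finds the first four moments in closed form for arbitrary object weights. This note gives a simpler proof of his result, which is stated as Theorem~\ref{main} in section~\ref{secmain}.

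The original proof integrates monomials in the entries of a Haar orthogonal matrix. It solves for four such integrals at order two and for eleven at order three. At order four it combines the {\em Weingarten formula} \citep{collins2006}, tabulated Weingarten functions \citep{collins2009} and a machine classification of $105^2$ pairs of pairings. The shortest other route known to us is the expansion of the moments in {\em zonal polynomials} \citep{james1964}, written for traceless matrices by \citet[equation~(7)]{hikami2006}. It rests on the averaging theorem for these polynomials and on their tables up to degree four.

The present argument needs neither theory. By symmetry, each centered moment depends on the first spectrum through at most two quantities (section~\ref{secinv}). It is therefore enough to know it for two {\em test spectra}, which we are free to choose. We take $(n-2,-1,\ldots,-1)$ and $(1,-1,0,\ldots,0)$, for which the statistic reduces to a single matrix entry, diagonal in the first case and off-diagonal in the second. The moments of these entries are averages over a sphere (section~\ref{secentries}). The first test gives the second and third moments (section~\ref{sec23}), and the two together give the fourth (section~\ref{sec4}).

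Each ingredient is classical. Expanding an invariant integral in traces is routine in random matrix theory \citep[see e.g.][]{zuber2008}, as is fixing coefficients from special cases. The spectra are already centered in \citet{hikami2006} and \citet[Lemma~6]{bavaud2022}. Spherical moments are computed from normal ones as in \citet{vonneumann1941}, and integrating one column while holding the preceding ones fixed is the method of \citet{gorin2002}. Our contribution is the observation that two entries determine the whole theorem.

\section{Weighted configurations and the RV coefficient}
\subsection{Standard kernels}
Let $n\ge2$ objects carry weights $f_i>0$ of sum one, and set
\[
d=n-1\enspace.
\]
A matrix $\mathbf{D}$ of squared Euclidean distances between the objects defines the {\em standard kernel} $\mathbf{K}=-\frac12\sqrt{\bm\Pi}\,\mathbf{H}\mathbf{D}\mathbf{H}^\top\sqrt{\bm\Pi}$, where $\bm\Pi=\diag(\mathbf f)$ and $\mathbf H=\mathbf I_n-\bm 1_n\mathbf f^\top$. This kernel is positive semi-definite and annihilates $\sqrt{\mathbf f}$. Two configurations with the same weights thus have kernels
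\[
\mathbf K_X=\mathbf U\bm\Lambda\mathbf U^\top,\qquad
\mathbf K_Y=\mathbf V\mathbf M\mathbf V^\top,\qquad
\bm\Lambda=\diag(\lambda_1,\ldots,\lambda_d),\qquad
\mathbf M=\diag(\mu_1,\ldots,\mu_d),
\]
where the columns of $\mathbf U\in\mathbb R^{n\times d}$, and those of $\mathbf V$, form an orthonormal basis of the hyperplane orthogonal to $\sqrt{\mathbf f}$. The spectral mean and the {\em centered spectral moments} are
\[
\lo=\frac1d\sum_{\alpha=1}^d\lambda_\alpha\,,\qquad\qquad
\lc{k}=\frac1d\sum_{\alpha=1}^d(\lambda_\alpha-\lo)^k\,,
\]
and likewise for $\bm\mu$.

\subsection{The RV coefficient and its null model}
The RV coefficient of two non-zero kernels is $\RV=\CV/\sqrt{\Tr(\mathbf K_X^2)\Tr(\mathbf K_Y^2)}$, with $\CV=\Tr(\mathbf K_X\mathbf K_Y)$. Invariant orthogonal integration replaces $\mathbf U$ by $\mathbf U\mathbf T$, where $\mathbf T$ follows the Haar probability measure on the orthogonal group $\mathbb O_d$. The numerator becomes the random variable
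\begin{equation}
\label{model}
\CV=\Tr(\mathbf U\mathbf T\bm\Lambda\mathbf T^\top\mathbf U^\top\mathbf V\mathbf M\mathbf V^\top)\enspace.
\end{equation}
The denominator does not depend on $\mathbf T$, so the moments of $\RV$ are those of $\CV$ up to scale.

\section{Computing the moments from two matrix entries}
\subsection{Main result}
\label{secmain}
Write $\CV_c=\CV-\E(\CV)$.

\begin{theorem}[\citealp{bavaud2022}, Theorem 1]
\label{main}
The random variable \eqref{model} satisfies the following identities, the one of order $q$ holding for all $n>q$:
\begin{align}
\E(\CV)&=(n-1)\,\lo\,\mo \label{m1}\\
\E(\CV_c^2)&=\frac{2(n-1)^2}{(n-2)(n+1)}\;\lc2\;\mc2 \label{m2}\\
\E(\CV_c^3)&=\frac{8(n-1)^3}{(n-3)(n-2)(n+1)(n+3)}\;\lc3\;\mc3 \label{m3}\\
\E(\CV_c^4)&=\frac{12(n-1)^3}{(n-4)(n-3)(n-2)n(n+1)(n+3)(n+5)}\,
\Bigl\{4(n^2-n+2)\,\lc4\;\mc4 \notag\\
&\qquad+(n^4+n^3-15n^2-13n+98)\,(\lc2)^2(\mc2)^2 \notag\\
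&\qquad-4(2n^2-n-7)\bigl[\lc4\,(\mc2)^2+(\lc2)^2\,\mc4\bigr]\Bigr\}\enspace. \label{m4}
\end{align}
\end{theorem}

The condition $n>q$ only excludes vanishing denominators. The excluded cases are evaluated in section~\ref{secsmall}.

\subsection{Centering and invariance}
\label{secinv}
The matrix $\mathbf V^\top\mathbf U$ changes one orthonormal basis into another. It is therefore orthogonal, and $\mathbf V^\top\mathbf U\mathbf T$ has the law of $\mathbf T$. Hence \eqref{model} has the law of $\Tr(\bm\Lambda\mathbf T^\top\mathbf M\mathbf T)$. In terms of the traceless matrices $\bm\Lambda_c=\bm\Lambda-\lo\,\mathbf I_d$ and $\mathbf M_c=\mathbf M-\mo\,\mathbf I_d$,
\begin{equation}
\label{center}
\Tr(\bm\Lambda\mathbf T^\top\mathbf M\mathbf T)=d\,\lo\,\mo+\Tr(\bm\Lambda_c\mathbf W)\,,
\qquad\text{where}\quad \mathbf W=\mathbf T^\top\mathbf M_c\mathbf T\enspace.
\end{equation}
We keep $\mathbf M_c$ fixed and let the other matrix vary. For any real symmetric $d\times d$ matrix $\mathbf A$, put
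\[
F_q(\mathbf A)=\E\bigl([\Tr(\mathbf A\mathbf W)]^q\bigr)\,,\qquad
a_k=\Tr(\mathbf A^k)\,,\qquad
b_k=\Tr(\mathbf M_c^k)=d\,\mc{k}\enspace.
\]

\begin{lemma}
\label{shape}
There are numbers $c_2,c_3,x,y$, depending only on $d$ and $\mathbf M_c$, such that every traceless symmetric $\mathbf A$ satisfies
\[
F_1(\mathbf A)=0\,,\qquad F_2(\mathbf A)=c_2\,a_2\,,\qquad F_3(\mathbf A)=c_3\,a_3\,,\qquad F_4(\mathbf A)=x\,a_4+y\,a_2^2\enspace.
\]
\end{lemma}

\begin{proof}
For $\mathbf O\in\mathbb O_d$ the matrix $\mathbf T\mathbf O$ has the law of $\mathbf T$, so that $F_q(\mathbf O\mathbf A\mathbf O^\top)=F_q(\mathbf A)$ for all symmetric $\mathbf A$. We may thus diagonalize $\mathbf A$ and permute its eigenvalues at will: $F_q(\mathbf A)$ is a symmetric polynomial in these eigenvalues, homogeneous of degree $q$. By the fundamental theorem on symmetric polynomials and Newton's identities, it is a linear combination of the products $a_{k_1}\cdots a_{k_r}$ with $k_i\ge1$ and $k_1+\cdots+k_r=q$. When $a_1=0$, only the stated products remain.
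\end{proof}

Since $F_1(\bm\Lambda_c)=0$, equation \eqref{center} proves \eqref{m1}, and shows that
\begin{equation}
\label{target}
\E(\CV_c^q)=F_q(\bm\Lambda_c)\,,\qquad\text{where}\quad \Tr(\bm\Lambda_c^k)=d\,\lc{k}\enspace.
\end{equation}
Assume from now on that $d\ge2$. To find the four coefficients, we use the traceless {\em test matrices}
\[
\mathbf R=d\,\mathbf e_1\mathbf e_1^\top-\mathbf I_d
\qquad\text{and}\qquad
\mathbf J=\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top\,,
\]
where $\mathbf e_1,\mathbf e_2$ are the first two coordinate vectors. As $\mathbf W$ is symmetric and traceless,
\begin{equation}
\label{tests}
F_q(\mathbf R)=d^q\,\E(W_{11}^q)\,,\qquad\qquad F_q(\mathbf J)=2^q\,\E(W_{12}^q)\enspace.
\end{equation}
The spectra of $\mathbf R$ and $\mathbf J$ are $(d-1,-1,\ldots,-1)$ and $(1,-1,0,\ldots,0)$, whence
\begin{equation}
\label{traces}
\begin{gathered}
\Tr(\mathbf R^2)=d(d-1)\,,\qquad \Tr(\mathbf R^3)=d(d-1)(d-2)\,,\\
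\Tr(\mathbf R^4)=d(d-1)(d^2-3d+3)\,,\qquad \Tr(\mathbf J^2)=\Tr(\mathbf J^4)=2\enspace.
\end{gathered}
\end{equation}

\subsection{Computing the moments of the two entries}
\label{secentries}
Let $\mathbf t_1,\mathbf t_2$ be the first two columns of $\mathbf T$. By Haar invariance, $\mathbf t_1$ is uniform on the unit sphere of $\mathbb R^d$ and, given $\mathbf t_1$, the column $\mathbf t_2$ is uniform on the unit sphere of $\mathbf t_1^\perp$. Define
\[
S_1=\mathbf t_1^\top\mathbf M_c\mathbf t_1=W_{11}\,,\qquad
S_2=\mathbf t_1^\top\mathbf M_c^2\mathbf t_1\,,\qquad
N_k=d(d+2)\cdots(d+2k-2)\enspace.
\]
The following spherical averages are well known; for the powers of $S_1$, see e.g. \citet[Example~3.2]{collins2012}.

\begin{lemma}[proved in the Appendix]
\label{sphere}
If $\mathbf s$ is uniform on the unit sphere of $\mathbb R^m$ and $\mathbf z\in\mathbb R^m$ is fixed, then $\E((\mathbf z^\top\mathbf s)^4)=3\|\mathbf z\|^4/(m(m+2))$. Moreover,
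\begin{gather*}
\E(S_1^2)=\frac{2b_2}{N_2}\,,\qquad
\E(S_1^3)=\frac{8b_3}{N_3}\,,\qquad
\E(S_1^4)=\frac{12(4b_4+b_2^2)}{N_4}\,,\\
\E(S_1^2S_2)=\frac{2(4b_4+b_2^2)}{N_3}\,,\qquad
\E(S_2^2)=\frac{2b_4+b_2^2}{N_2}\enspace.
\end{gather*}
\end{lemma}

This settles the diagonal entry. The off-diagonal entry follows by conditioning.

\begin{lemma}
\label{offdiag}
\[
\E(W_{12}^4)=\frac{3\,[\,2d(d+2)\,b_4+(d^2+6d+12)\,b_2^2\,]}{(d-1)(d+1)\,N_4}\enspace.
\]
\end{lemma}

\begin{proof}
We have $W_{12}=\mathbf t_1^\top\mathbf M_c\mathbf t_2=\mathbf z^\top\mathbf t_2$, where $\mathbf z=\mathbf M_c\mathbf t_1-S_1\mathbf t_1$ lies in $\mathbf t_1^\perp$ and $\|\mathbf z\|^2=S_2-S_1^2$. Lemma~\ref{sphere} with $m=d-1$ gives
\[
\E(W_{12}^4\mid\mathbf t_1)=\frac{3\,(S_2-S_1^2)^2}{(d-1)(d+1)}\enspace.
\]
Expanding the square and using Lemma~\ref{sphere} again,
\begin{align*}
N_4\,\E\bigl((S_2-S_1^2)^2\bigr)&=(d+4)(d+6)(2b_4+b_2^2)-4(d+6)(4b_4+b_2^2)+12(4b_4+b_2^2)\\
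&=2d(d+2)\,b_4+(d^2+6d+12)\,b_2^2\enspace.\qedhere
\end{align*}
\end{proof}

\subsection{The second and third moments}
\label{sec23}
Take $\mathbf A=\mathbf R$ in Lemma~\ref{shape}. By \eqref{tests}, \eqref{traces} and Lemma~\ref{sphere},
\[
d(d-1)\,c_2=\frac{2d^2\,b_2}{N_2}\,,\qquad\qquad d(d-1)(d-2)\,c_3=\frac{8d^3\,b_3}{N_3}\enspace.
\]
Hence, for $d\ge2$ and $d\ge3$ respectively,
\[
F_2(\mathbf A)=\frac{2\,a_2b_2}{(d-1)(d+2)}\,,\qquad\qquad
F_3(\mathbf A)=\frac{8d\,a_3b_3}{(d-2)(d-1)(d+2)(d+4)}\enspace.
\]
At $\mathbf A=\bm\Lambda_c$ we have $a_kb_k=d^2\,\lc{k}\;\mc{k}$, and \eqref{target} gives \eqref{m2} and \eqref{m3}.

\subsection{The fourth moment}
\label{sec4}
Put $C=12/[(d-1)(d+1)N_4]$. Take $\mathbf A=\mathbf R$ and then $\mathbf A=\mathbf J$ in Lemma~\ref{shape}, and divide the two equations by $d(d-1)$ and by $2$. By \eqref{tests}, \eqref{traces} and Lemmas~\ref{sphere} and~\ref{offdiag}, they read
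\begin{align}
(d^2-3d+3)\,x+d(d-1)\,y&=C\,\bigl[\,4d^3(d+1)\,b_4+d^3(d+1)\,b_2^2\,\bigr] \label{eqR}\\
x+2\,y&=C\,\bigl[\,4d(d+2)\,b_4+2(d^2+6d+12)\,b_2^2\,\bigr]\enspace. \label{eqJ}
\end{align}
The determinant is $2(d^2-3d+3)-d(d-1)=(d-2)(d-3)$, which is non-zero for $n>4$. The combinations $2\times\eqref{eqR}-d(d-1)\times\eqref{eqJ}$ and $(d^2-3d+3)\times\eqref{eqJ}-\eqref{eqR}$ give
\begin{align*}
(d-2)(d-3)\,x&=C\,\bigl[\,4d^2\,p_1\,b_4-4d\,p_2\,b_2^2\,\bigr]\\
(d-2)(d-3)\,y&=C\,\bigl[-4d\,p_2\,b_4+p_3\,b_2^2\,\bigr]\,,
\end{align*}
where
\begin{alignat*}{2}
p_1&=d^2+d+2&&=n^2-n+2\\
p_2&=2d^2+3d-6&&=2n^2-n-7\\
p_3&=d^4+5d^3-6d^2-36d+72&&=n^4+n^3-15n^2-13n+98\enspace.
\end{alignat*}
Now $\E(\CV_c^4)=d\,\lc4\,x+d^2(\lc2)^2\,y$ by \eqref{target}, while $b_4=d\,\mc4$ and $b_2^2=d^2(\mc2)^2$. Therefore
\[
\E(\CV_c^4)=\frac{C\,d^4}{(d-2)(d-3)}\Bigl\{4p_1\,\lc4\;\mc4+p_3\,(\lc2)^2(\mc2)^2-4p_2\bigl[\lc4\,(\mc2)^2+(\lc2)^2\,\mc4\bigr]\Bigr\}\enspace.
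\]
Since $Cd^4=12(n-1)^3/[(n-2)n(n+1)(n+3)(n+5)]$, this is \eqref{m4}, and Theorem~\ref{main} is proved.\qed

\subsection{Small samples}
\label{secsmall}
When $n\le q$ the formula of order $q$ is undefined, but the method still applies. For $n=2$, $\bm\Lambda_c=\mathbf 0$ and $\CV$ is constant. For $n=3$, traceless matrices have $a_3=0$, so that $\E(\CV_c^3)=0$. For $n=3$ and $n=4$, they have $a_4=a_2^2/2$, and likewise $b_4=b_2^2/2$. Then $F_4$ is a multiple of $a_2^2$, and the test matrix $\mathbf R$ alone gives
\[
\E(\CV_c^4)=\frac{9d(d+2)}{(d+4)(d+6)}\;\bigl[\E(\CV_c^2)\bigr]^2\enspace.
\]

\section{Discussion and conclusion}
For non-constant spectra, Lemma~\ref{shape} says that the kurtosis of the RV coefficient is an affine function of the spectral kurtosis $\lc4/(\lc2)^2$. The proof of \eqref{m4} finds this line from two of its points. Although the statistic involves every column of $\mathbf T$, only two columns are ever integrated. The positivity of the kernels plays no part, and the weights act only through the spectra.

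The argument also accounts for the denominator of \eqref{m4}. The factor $(n+1)(n+3)(n+5)$ comes from the sphere carrying the first column, and $(n-2)n$ from the sphere carrying the second. The factor $(n-3)(n-4)$ is the determinant of the linear system. It vanishes at the two sample sizes for which all non-constant spectra have the same kurtosis.

The two test matrices do not suffice beyond order four. At order five the surviving products are $a_5$ and $a_2a_3$, and both vanish at $\mathbf J$, so that another test would be needed. For moments of arbitrary order, zonal polynomials and Weingarten calculus remain the systematic tools.

\appendix
\section*{Appendix: proof of Lemma \ref{sphere}}
A standard normal vector $\mathbf g\in\mathbb R^m$ is the product of its norm and of an independent uniform unit vector $\mathbf s$, and $\|\mathbf g\|^2$ is a chi-square variable with $m$ degrees of freedom. Any homogeneous polynomial $P$ of degree $2k$ thus satisfies
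\begin{equation}
\label{radial}
\E(P(\mathbf s))=\frac{\E(P(\mathbf g))}{\E(\|\mathbf g\|^{2k})}=\frac{\E(P(\mathbf g))}{m(m+2)\cdots(m+2k-2)}\enspace.
\end{equation}
The first claim follows from $\E((\mathbf z^\top\mathbf g)^4)=3\|\mathbf z\|^4$.

Now take $m=d$ and $Q_r=\mathbf g^\top\mathbf M_c^r\,\mathbf g=\sum_\alpha(\mu_\alpha-\mo)^r g_\alpha^2$ for $r=1,2$. By \eqref{radial}, $\E(S_1^iS_2^j)=\E(Q_1^iQ_2^j)/N_{i+j}$. The $g_\alpha^2$ are independent, with cumulant generating function $-\frac12\log(1-2t)$ and hence $k$-th cumulant $2^{k-1}(k-1)!$. The joint cumulant of $i$ copies of $Q_1$ and $j$ copies of $Q_2$ is therefore
\[
\kappa_{ij}=2^{i+j-1}(i+j-1)!\;b_{i+2j}\enspace.
\]
Since $\kappa_{10}=b_1=0$, the relations between moments and cumulants reduce to
\begin{gather*}
\E(Q_1^2)=\kappa_{20}=2b_2\,,\qquad
\E(Q_1^3)=\kappa_{30}=8b_3\,,\qquad
\E(Q_1^4)=\kappa_{40}+3\kappa_{20}^2=48b_4+12b_2^2\,,\\
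\E(Q_1^2Q_2)=\kappa_{21}+\kappa_{20}\kappa_{01}=8b_4+2b_2^2\,,\qquad
\E(Q_2^2)=\kappa_{02}+\kappa_{01}^2=2b_4+b_2^2\enspace.
\end{gather*}
Dividing by $N_{i+j}$ completes the proof.\qed

\end{document}
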